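\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{True self-avoiding walks reconstruct maximum entropy Markov chains:\\ an exact invariant measure in continuous time on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A walker on a finite, strongly connected directed graph chooses its moves by Luce's rule, while the score of the node it occupies decays exponentially at rate $\gamma$. We show that this continuous-time ``true'' self-avoiding walk has an explicit invariant measure, with no reversibility assumption. The measure is of Gibbs form, and its energy is the dual function of entropy-rate maximization. Suitable exit rates give this result for free, fully prescribed and partially prescribed stationary distributions. If the data are realized by some chain that uses every edge, the long-run transition frequencies of the walker match the data exactly. Their entropy rate is then within $2\gamma M$ of the maximum, where $M$ is the number of nodes. If the data are realized by any chain on the graph, a slightly perturbed walk matches them, and the maximum entropy rate, up to $\varepsilon$ with high probability after a number of steps polynomial in $M$ and $1/\varepsilon$. No mixing time enters this bound, whereas the maxentropic chain itself may need exponentially many steps. Finally, we prove that the classical discrete-time true self-avoiding walk and the least-visited-neighbor rule visit all nodes with equal limiting frequency if and only if the nodes can be covered by disjoint cycles.
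\end{abstract}

\section{Introduction}

A Markov chain is often known only through its graph and some of its stationary probabilities. This happens in web ranking, where traffic is measured at the pages \cite{Kumar,Maystre}, and in robotic surveillance, where visit frequencies are a design specification \cite{George}. A natural choice among the compatible chains is the one with the largest entropy rate.

Bolzern, Colaneri and De Nicolao \cite{BCD} study this choice when the stationary distribution $\pi$ is free, fully prescribed, or partially prescribed. They describe the maxentropic chain through Luce scores \cite{Luce}: it moves from $i$ to an out-neighbor $j$ with probability $x_j/y_i$, where $y_i$ is the total score of the out-neighbors of $i$. They also show that its entropy rate is $\sum_i\pi_i\log(y_i/x_i)$. The scores are computed offline. The first case requires a Perron eigenvector \cite{Parry}, the second a scaling iteration, and the third a scaling iteration nested in a scalar search.

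We ask whether a walker can do the reconstruction itself, by lowering the scores of the nodes that it visits. With exponential decay, this is the true self-avoiding walk of Amit, Parisi and Peliti \cite{APP}. Its deterministic limit is known in robotics as node counting \cite{Koenig}, and a similar feedback drives the Wang--Landau sampler \cite{WL}.

The available theory of such walks relies on symmetry, or on a chain that already has the desired stationary distribution. Explicit invariant measures are known on $\mathbb Z^d$ for walks whose jump rates depend on the difference of local times across an undirected edge \cite{TV,HTV}. The self-repellent walk of Doshi, Hu and Eun \cite{Doshi} modifies a reversible chain with stationary distribution $\pi$. The schemes in \cite{HuMa,Ding} also accelerate a given sampler. On a directed graph, a sampler for $\pi$ is the very object to be found, and it may not exist. For the free case, an adaptive walk based on the power method was studied in \cite{DiBona}.

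We make four contributions, all for finite, strongly connected directed graphs.

First, in continuous time the walk has an explicit invariant measure (Theorem \ref{th.gibbs}). For fully prescribed $\pi$, its density in the logarithms of the scores is
\[
\prod_i (x_i/y_i)^{\pi_i/\gamma}.
\]
Thus the entropy formula of \cite{BCD}, evaluated away from the optimum, is the energy of the walk.

Second, suppose that the data are realized by a chain using every edge. Then, in all three settings, the walker meets the data exactly in the long run and loses at most $2\gamma M$ in entropy rate (Theorem \ref{th.stat}).

Third, we prove finite-time bounds from a deterministic start that involve no mixing time (Theorem \ref{th.finite}). With a small perturbation of the exit rates, they are polynomial for all realizable data (Corollary \ref{cor.poly}).

Fourth, for fully prescribed $\pi$, the visit frequencies converge to $\pi$ whenever any walk on the graph can achieve this. This result also covers the original discrete-time walk and node counting (Theorem \ref{th.lln}).

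Several ideas are borrowed. Once the energy has been identified, the fully prescribed case can be read as an event-chain Monte Carlo process with many-particle factors, whose balance conditions are given in \cite{MKK,Harland}. A link between event chains and self-repelling motion on the line was found by Maggs \cite{Maggs}. Our time reversal is a fluctuation relation of Crooks type \cite{Crooks}, and we use it in the spirit of thermodynamic uncertainty relations \cite{BS}. A loss equal to temperature times dimension is familiar from simulated annealing \cite{KV}. The Lyapunov function in Theorem \ref{th.lln} is the objective of a convex program for exchange markets \cite{DGV}.

Section 2 fixes the setting. Section 3 defines the walk and derives its invariant measure. Section 4 contains the reconstruction results, and Section 5 works out some special graphs.

\medskip\noindent
\emph{Notation.} We write $\osc u=\max_iu_i-\min_iu_i$. The constants in $O(\cdot)$ are absolute.

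\section{Preliminaries}

Let $\mathcal M=\{1,\dots,M\}$, $M\ge2$, and let $\Gamma$ be an irreducible adjacency matrix with diameter $d_\Gamma$. Self-loops are allowed and aperiodicity is not required. A \emph{flow} is a probability distribution $f=(f_{ij})$ on the edges. Its row sums are denoted by $\pi(f)$, and it is \emph{balanced} if these equal its column sums. Balanced flows are the stationary Markov chains on the graph. For a stochastic matrix $P$, set
\[
H(f)=-\sum_{i,j}f_{ij}\log\frac{f_{ij}}{\pi_i(f)},\qquad
D(f\|P)=\sum_{i,j}f_{ij}\log\frac{f_{ij}}{\pi_i(f)\,p_{ij}}\ge0 .
\]
The function $H$ is concave on the set of all flows and takes values in $[0,\log M]$.

The \emph{data} are numbers $a_i>0$ for $i$ in an assigned set $\mathcal A$. Let $\mathcal U=\mathcal M\setminus\mathcal A$ and $r=1-\sum_{\mathcal A}a_i$. We assume $r>0$ if $\mathcal U\neq\emptyset$, and $r=0$ otherwise. The free case is $\mathcal A=\emptyset$ and the fully prescribed case is $\mathcal U=\emptyset$. Let $\mathcal C$ be the set of probability vectors that agree with the data.

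The data are \emph{weakly consistent} if some balanced flow $f^\circ$ has $\pi(f^\circ)\in\mathcal C$. They are \emph{consistent}, as in \cite{BCD}, if $f^\circ$ can be taken positive on every edge. For weakly consistent data, $f^*$ denotes a maximizer of $H$ among the balanced flows with $\pi(f)\in\mathcal C$, and $H^*=H(f^*)$.

We represent the scores by \emph{heights} $u\in\R^M$ and put
\[
x_i=e^{-u_i},\qquad y=\Gamma x,\qquad p_{ij}(u)=\Gamma_{ij}\frac{x_j}{y_i},\qquad\theta_i(u)=\log\frac{y_i}{x_i}.
\]
Each $\theta_i$ is convex, and
\begin{equation}\label{eq.basic}
-\log p_{ij}=\theta_i-u_i+u_j\quad\text{if }\Gamma_{ij}=1,\qquad\qquad
\frac{\partial\theta_i}{\partial u_j}=\delta_{ij}-p_{ij}.
\end{equation}
Hence every balanced flow satisfies
\begin{equation}\label{eq.dual}
\pi(f)^\top\theta(u)=-\sum_{i,j}f_{ij}\log p_{ij}(u)=H(f)+D(f\|P(u)).
\end{equation}

We say that the graph has \emph{unique scores} if $P(u)$ determines $u$ up to an additive constant. Equivalently, joining the nodes that share an in-neighbor gives a connected graph. This can fail for directed graphs \cite{BCD}. It holds for aperiodic undirected graphs, in which any two nodes are joined by a walk of even length.

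\section{Self-avoidance and Luce's choice axiom}

Fix $\gamma>0$ and $\kappa\in[0,1)$. The basic walk has $\kappa=0$. Positive values are needed only for the finite-time bounds. For a nonempty set $\mathcal B$, let $S_{\mathcal B}(\theta)=\gamma\log\sum_{i\in\mathcal B}e^{\theta_i/\gamma}$. Define
\[
\Phi(\theta)=(1-\kappa)\Big(\sum_{i\in\mathcal A}a_i\theta_i+rS_{\mathcal U}(\theta)\Big)+\kappa S_{\mathcal M}(\theta),
\]
omitting the term in $r$ if $\mathcal U=\emptyset$. The energy, the exit rates and the transition rates are
\[
F(u)=\Phi(\theta(u)),\qquad \nu(u)=\nabla\Phi(\theta(u)),\qquad q_{ij}(u)=\nu_i(u)\,p_{ij}(u).
\]
The function $F$ is convex, $\nu$ is a positive probability vector, and $q$ is a flow. For $\kappa=0$,
\[
\nu_i=a_i\quad(i\in\mathcal A),\qquad\qquad
\nu_i=r\,\frac{(y_i/x_i)^{1/\gamma}}{\sum_{k\in\mathcal U}(y_k/x_k)^{1/\gamma}}\quad(i\in\mathcal U),
\]
so that $\nu\in\mathcal C$. In general, $\nu$ is within $2\kappa$ of $\mathcal C$ in the $\ell_1$ norm.

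We have $S_{\mathcal B}\ge\max_{\mathcal B}\theta_i$, and $S_{\mathcal B}-\theta^\top\nabla S_{\mathcal B}$ equals $\gamma$ times the Shannon entropy of $\nabla S_{\mathcal B}$. For weakly consistent data, these facts and \eqref{eq.dual} give
\begin{equation}\label{eq.sandwich}
0\le H^*+D(f^*\|P(u))\le F(u)\le\nu^\top\theta+\gamma\log M .
\end{equation}

\begin{algo}\label{algo}
\,
\begin{itemize}
\item {\bf Step 0.} Choose an initial node $\sigma(0)$ and initial heights $u(0)$.
\item {\bf Step 1.} While the walker is at node $i$, let $u_i$ grow at speed $\gamma$ and keep the other heights fixed.
\item {\bf Step 2.} End the visit at the instantaneous rate $\nu_i(u)$.
\item {\bf Step 3.} Move to node $j$ with probability $p_{ij}(u)$ and return to Step 1.
\end{itemize}
\end{algo}

Thus $u(t)=u(0)+\gamma\ell(t)$, where $\ell_i(t)$ is the time spent at $i$. The pair $(\sigma(t),u(t))$ is a Markov process, and it does not explode because $\nu_i\le1$. A move along a self-loop counts as a transition. The \emph{empirical flow} $\hat f(t)$ gives the fraction of the transitions up to time $t$ that used each edge.

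For fully prescribed data and $\kappa=0$, the walker reads only $a_i$ and the scores of its out-neighbors. If the data are uniform, this is the walk of \cite{APP} with independent exponential holding times. In the other cases the walker also carries at most two normalizing sums. Their terms change only at the current node and at its in-neighbors.

Let $\tilde\nu_j=\sum_iq_{ij}$. By \eqref{eq.basic},
\begin{equation}\label{eq.grad}
\frac{\partial F}{\partial u_j}=\nu_j-\tilde\nu_j .
\end{equation}
This suggests a \emph{reverse walk}. At node $j$, it lowers $u_j$ at speed $\gamma$ and moves against the edge $(i,j)$ at rate $q_{ij}(u)$. Its exit rate is $\tilde\nu_j\le1$.

\begin{theorem}\label{th.gibbs}
For every irreducible $\Gamma$ and all data, the measure
\[
\mu(\{i\}\times du)=e^{-F(u)/\gamma}\,du
\]
on $\mathcal M\times\R^M$ is invariant for Algorithm \ref{algo}. The same holds on $\mathcal M\times(\R^M/\mathcal N)$ for any subspace $\mathcal N$ whose translations preserve $F$ and $q$. For fully prescribed data and $\kappa=0$, the density is $\prod_i(x_i/y_i)^{a_i/\gamma}$.
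\end{theorem}

\begin{proof}
A path of duration $T$ consists of nodes $i_0,\dots,i_k$ and holding times $\tau_0,\dots,\tau_k$ with sum $T$. Let $\Pi$ be the product of the rates $q_{i_{l-1}i_l}$, each evaluated at the time of its transition. With respect to $d\tau_1\cdots d\tau_k$, the path has density
\[
\rho=\Pi\,\exp\Big(-\int_0^T\nu_{\sigma(t)}(u(t))\,dt\Big).
\]
The reverse walk started at $(i_k,u(T))$ retraces this path with a density $\tilde\rho$, given by the same formula with $\tilde\nu$ in place of $\nu$. By \eqref{eq.grad}, $\frac{d}{dt}F(u(t))=\gamma(\nu_{\sigma(t)}-\tilde\nu_{\sigma(t)})$. Therefore
\begin{equation}\label{eq.rev}
e^{-F(u(0))/\gamma}\rho=e^{-F(u(T))/\gamma}\tilde\rho .
\end{equation}
Multiply by a function $g(i_k,u(T))\ge0$ and integrate over $u(0)$ and over all paths. For fixed nodes and holding times, $u(0)\mapsto u(T)$ is a translation, so we may integrate over $u(T)$ instead. For each final state, $\tilde\rho$ has total mass one. We obtain $\int\E_z\,g(\sigma(T),u(T))\,\mu(dz)=\int g\,d\mu$. The argument is unchanged on the quotient.
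\end{proof}

\begin{remark}
Under Luce's rule, a closed trajectory of $n$ steps that leaves each node $i$ exactly $na_i$ times has likelihood $\prod_i(x_i/y_i)^{na_i}$, see \cite{Maystre}. For $\gamma=1/n$, the invariant density is therefore the posterior density of the log-scores under a flat prior.
\end{remark}

\section{Reconstruction of maxentropic chains}

\subsection{Long-run behavior}

In this subsection $\kappa=0$. Since the scores need not be unique, we first remove the directions that the walk cannot see. Let $\mathcal N$ be the space of vectors $v$ with two properties: $v$ takes a single value $\bar v_i$ on the out-neighbors of each node $i$, and $v_i-\bar v_i$ is the same for all $i\in\mathcal U$. Translation by $v$ preserves $P$ and adds $v_i-\bar v_i$ to $\theta_i$, so it preserves $\nu$. The walk thus defines a \emph{reduced process} on $\mathcal M\times(\R^M/\mathcal N)$. The space $\mathcal N$ contains the constants, and nothing else if the scores are unique.

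\begin{theorem}\label{th.stat}
Let $\kappa=0$ and $\gamma>0$, and let the data be consistent. They may be free, fully prescribed or partially prescribed.
\begin{itemize}
\item[(i)] The reduced process has a unique stationary law, proportional to $\mu$.
\item[(ii)] From every initial state, $\hat f(t)$ converges almost surely to $\bar f=\E_\mu\,q$, where $\E_\mu$ is the stationary expectation. The flow $\bar f$ is balanced and positive on every edge, and $\pi_i(\bar f)=a_i$ for all $i\in\mathcal A$.
\item[(iii)] The two nonnegative errors $H^*-H(\bar f)$ and $\E_\mu D(f^*\|P)$ satisfy
\[
\big(H^*-H(\bar f)\big)+\E_\mu D(f^*\|P)\le\gamma\,(M-1+\log M).
\]
\end{itemize}
Conversely, if the scores are unique and the reduced process has a stationary law, then the data are consistent.
\end{theorem}

\begin{proof}
\emph{Finiteness.} Let $f^\circ$ be a positive balanced flow with $\pi^\circ=\pi(f^\circ)\in\mathcal C$. Translation by $v\in\mathcal N$ changes $F$ by
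\[
\sum_i\pi_i^\circ(v_i-\bar v_i)=\sum_{i,j}f^\circ_{ij}(v_i-v_j)=0,
\]
so Theorem \ref{th.gibbs} applies to the quotient. By \eqref{eq.dual},
\begin{equation}\label{eq.coercive}
F(u)\ge-\sum_{i,j}f^\circ_{ij}\log p_{ij}+\sum_{i\in\mathcal U}\pi_i^\circ\Big(\max_{k\in\mathcal U}\theta_k-\theta_i\Big).
\end{equation}
All terms are nonnegative. On a sublevel set of $F$, the height differences within each out-neighborhood are therefore bounded, and so are the differences $\theta_i-\theta_k$ on $\mathcal U$. Hence the linear forms that define $\mathcal N$ are bounded, and the sublevel set is compact in the quotient. Being convex, $F$ grows at least linearly there. So $\mu$ is finite and has moments of all orders.

\emph{Every node is visited.} During a visit to $i$, $\theta_i$ does not decrease and the other $\theta_k$ do not increase. Thus $\nu_i$ does not decrease, and the visit ends almost surely. Some node $i$ is therefore left infinitely often. If an out-neighbor $j$ were visited only finitely often, we would have $p_{ij}\ge x_j(\infty)/y_i(0)>0$ at all times. This has probability zero by the conditional Borel--Cantelli lemma. By irreducibility, all nodes are visited infinitely often.

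\emph{Ergodicity.} Observe the process at an independent exponential time, and call the resulting kernel $\mathcal R$. Paths that visit all nodes and end at a given node give $\ell$ a positive density on the open orthant. This orthant projects onto the whole quotient, because $\mathcal N$ contains the constants. Hence $\mathcal R(z,B)>0$ for all $z$ whenever $\mu(B)>0$, and the stationary process is ergodic.

By Birkhoff's theorem, the time average of a bounded function converges to its stationary mean from $\mu$-almost every start. Now take an arbitrary start. On the event that all nodes have been visited by time $t$, the vector $\ell(t)$ has a density on the simplex $\sum_i\ell_i=t$. On this event the law of the reduced state is therefore absolutely continuous with respect to $\mu$. The probability of the event tends to one, so the convergence holds from every start. This proves (i).

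The number of transitions along $(i,j)$ differs from $\int_0^t1_{\{\sigma=i\}}q_{ij}\,ds$ by a martingale that is almost surely $o(t)$. Divided by $t$, it tends to $\E_\mu q_{ij}/M$. These limits sum to $1/M$, so $\hat f(t)\to\bar f$. The limit is balanced because the entries to a node and the exits from it differ by at most one. Its row sums are $\E_\mu\nu\in\mathcal C$. This proves (ii).

\emph{Entropy.} By \eqref{eq.basic} and \eqref{eq.grad},
\[
H(q(u))=-\sum_{i,j}q_{ij}\log p_{ij}=\nu^\top\theta-u^\top\nabla F .
\]
Integration by parts on the quotient gives $\E_\mu[u^\top\nabla F]=\gamma\dim(\R^M/\mathcal N)\le\gamma(M-1)$. Concavity of $H$ and \eqref{eq.sandwich} now yield
\[
H(\bar f)\ge\E_\mu H(q)\ge H^*+\E_\mu D(f^*\|P)-\gamma\log M-\gamma(M-1).
\]
Also $H(\bar f)\le H^*$ by (ii). This proves (iii).

\emph{Converse.} With unique scores, $\mu$ is invariant on the quotient for any data, and $\mathcal R$ is irreducible as above. An irreducible chain with an invariant probability is recurrent, and its $\sigma$-finite invariant measure is unique up to a factor \cite[Chapter 10]{MT}. So $\mu$ is finite. The proof of (ii) then applies, and $\bar f$ shows that the data are consistent.
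\end{proof}

Part (ii) holds for every $\gamma$: the strength of the repulsion affects the entropy, but it does not bias the assigned probabilities. By (iii), every limit point of $\bar f$ as $\gamma\to0$ is maxentropic.

\subsection{Behavior in finite time}

We now start from $u(0)=0$ and an arbitrary node. The bounds depend on the graph and the data only through $M$ and a number $\Lambda\ge1$ such that
\begin{equation}\label{eq.Lambda}
\osc u\le\Lambda F(u)\qquad\text{for all }u .
\end{equation}

\begin{proposition}\label{pro.Lambda}
Condition \eqref{eq.Lambda} holds in each of the following cases:
\begin{itemize}
\item[(a)] the data are weakly consistent and $\kappa>0$, with $\Lambda=d_\Gamma/\kappa$;
\item[(b)] the distribution is free, with $\Lambda=d_\Gamma$;
\item[(c)] the scores are unique and the data are realized by a balanced flow that is at least $\eta>0$ on every edge, with $\Lambda=M/\eta$.
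\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq.basic}, $u_i-u_j\le\theta_i$ on every edge. Hence $\max_i\theta_i\ge0$ and $\osc u\le d_\Gamma\max_i\theta_i$. In case (b), $F\ge\max_i\theta_i$. In case (a), the first bracket in $\Phi$ is nonnegative by \eqref{eq.dual}, so $F\ge\kappa\max_i\theta_i$. In case (c), \eqref{eq.dual} gives $-\log p_{ij}\le F/\eta$. Two nodes with a common in-neighbor then differ in height by at most $F/\eta$, and fewer than $M$ such steps join any two nodes.
\end{proof}

A deterministic start is singular with respect to $\mu$, so invariance cannot be used directly. Instead we adapt the reverse walk. Start it from a node $i$ and heights $\gamma\ell$, where $\ell\ge0$ and $\sum_j\ell_j=T$. When the height of the current node $j$ reaches zero, there are two possibilities. If all heights are zero, the walk is complete. Otherwise it is forced to move at once, to $k$ with probability $q_{kj}(u)$, and it is killed with the remaining probability $1-\tilde\nu_j$. It is also killed on entering a node of height zero.

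Call this law $\mathbb Q_{i,\ell}$. There are fewer than $M$ forced moves. A functional of forward paths is evaluated on a complete reverse path by reading it backwards, and is set to zero on killed paths.

\begin{proposition}\label{pro.transfer}
Let $Y\ge0$ be a functional of the path on $[0,T]$ whose expectation under every $\mathbb Q_{i,\ell}$ is at most one. Then
\[
\E\big[Y e^{F(u(T))/\gamma}\big]\le M(1+T)^{M-1}e^{F(0)/\gamma}.
\]
\end{proposition}

\begin{proof}
Fix a node sequence $i_0,\dots,i_k$, with $i_0=\sigma(0)$, and let $Z$ be the set of its nodes. For each $j\in Z\setminus\{i_0\}$, replace the duration of the first visit to $j$ by the total time $\ell_j(T)$. This change of variables has Jacobian one. The remaining variables are the durations of the visits that are not first visits.

With respect to these remaining variables, $\tilde\rho$ is exactly the density of the retraced path under $\mathbb Q_{i_k,\ell(T)}$. Indeed, a retraced first visit to $j\ne i_0$ ends with a forced move, whose probability is the corresponding factor of $\Pi$. A later visit ends with a spontaneous move, whose rate is that factor. By \eqref{eq.rev},
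\[
\E\big[Ye^{(F(u(T))-F(0))/\gamma}\big]\le\sum_{Z\ni i_0}\sum_{i\in Z}\int\E_{\mathbb Q_{i,\ell}}[Y]\prod_{j\in Z\setminus\{i_0\}}d\ell_j
\le M\sum_{Z\ni i_0}T^{|Z|-1}.
\]
The last sum equals $(1+T)^{M-1}$.
\end{proof}

For $T\ge M$ and $0<\delta\le1/2$, set
\[
\Theta=\gamma^{-1}\log M+M\log(T/\delta).
\]
Below, $\sum_{i\to j}$ runs over the transitions in $[0,T]$, with the summand evaluated at the time of the transition. Integrals are taken along the path over $[0,T]$.

\begin{proposition}\label{pro.est}
Let the data be weakly consistent. Each of the following statements holds with probability at least $1-e^{-2\Theta}$.
\begin{itemize}
\item[(a)] $F(u(t))=O(\gamma\Theta)$ for all $t\le T$.
\item[(b)] For a given measurable $\chi:\R^M\to[-1,1]^M$, provided that $\Theta\le T$,
\begin{align}
\sum_{i\to j}\chi_i(u)-\sum_i\int\chi_i\nu_i\,d\ell_i&=O(\sqrt{T\Theta}),\label{eq.mart}\\
\sum_i\int\chi_i\nu_i\,d\theta_i&=O(\gamma\sqrt{T\Theta}).\label{eq.tur}
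\end{align}
\end{itemize}
\end{proposition}

\begin{proof}
Since $F(0)\le(1+\gamma)\log M$, the bound in Proposition \ref{pro.transfer} is $e^{O(\Theta)}$. For (a), take $Y=1$ at each integer time, apply Markov's inequality and a union bound, and use $|\frac d{dt}F(u(t))|\le\gamma$.

For (b), let $J=\sum_{i\to j}\chi_i$. Its compensators in the two directions of time are
\[
A^+=\sum_i\int\chi_i\nu_i\,d\ell_i,\qquad A^-=\sum_{i,j}\int\chi_i\nu_ip_{ij}\,d\ell_j .
\]
Take $\lambda=\pm\sqrt{\Theta/T}$. Both walks have exit rates at most one, and $e^s-1-s\le s^2$ for $|s|\le1$. The exponential martingale of the forward jumps therefore gives $\E\exp(\lambda(J-A^+)-\lambda^2T)\le1$. Markov's inequality yields \eqref{eq.mart}.

Apply the same argument to the spontaneous moves of the reverse walk. The forced moves change $J$ by at most $M$, so
\[
Y=\exp\big(\lambda(J-A^-)-\lambda^2T-M\big)
\]
satisfies the hypothesis of Proposition \ref{pro.transfer}. Since $F\ge0$, we get $\E Y\le e^{O(\Theta)}$. Thus $J-A^-=O(\sqrt{T\Theta})$ holds for the \emph{forward} walk as well, with the required probability. Finally, by \eqref{eq.basic}, the left side of \eqref{eq.tur} equals $\gamma(A^+-A^-)$.
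\end{proof}

Estimate \eqref{eq.tur} replaces the usual mixing argument. It will show that averages of functions of $\theta$ are nearly the same over the visits to one node as over the whole time interval.

\begin{theorem}\label{th.finite}
Let the data be weakly consistent, let \eqref{eq.Lambda} hold, and start from $u(0)=0$. Put $\omega=\gamma M\Lambda^2\Theta^{5/2}T^{-1/2}$. There is an absolute constant $c$ such that, with probability at least $1-\delta$:
\begin{itemize}
\item[(i)] $|\ell_i(t)-t/M|\le c\Lambda\Theta$ for all $i$ and all $t\le T$;
\item[(ii)] if $\gamma\le1$ and $c\omega\le1$, the empirical flow $\hat f=\hat f(T)$ satisfies
\[
\sum_{i\in\mathcal A}|\pi_i(\hat f)-a_i|\le2\kappa+c\omega,\qquad
H(\hat f)\ge H^*-\gamma(M+\log M)-c\omega,
\]
and the number of transitions lies between $T/(2M)$ and $2T/M$.
\end{itemize}
\end{theorem}

\begin{proof}
We use at most $2^{M+2}$ events of failure probability $e^{-2\Theta}$. The total failure probability is at most $\delta$.

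Let $R=\gamma\Lambda\Theta\ge\log M$, and let $z_i=u_i-\frac1M\sum_ku_k=\gamma(\ell_i-t/M)$. By Proposition \ref{pro.est}(a) and \eqref{eq.Lambda}, $\osc u=O(R)$ on $[0,T]$. This proves (i). It also gives $z_i=O(R)$ and $|\theta_i|\le\osc u+\log M=O(R)$.

For (ii), let $K=T/M$ and note that $K\omega=R^2\sqrt{T\Theta}/\gamma$. In particular $M\sqrt{\Theta/T}=O(\omega)$, so $\Theta\le T$ when $c$ is large. The test functions below are truncated at the bounds just obtained, which does not alter them on the event considered.

\emph{Averaging.} Let $\psi$ be either a fixed vector of signs, in which case $b=1$, or the vector $\theta$, in which case $b=R$. We claim that
\begin{equation}\label{eq.avg}
\sum_{i\to j}\psi_i=\frac1M\int_0^T\nu^\top\psi\,dt+O(K\omega b/R).
\end{equation}
By \eqref{eq.mart} and $d\ell_i=dt/M+dz_i/\gamma$,
\[
\sum_{i\to j}\psi_i=\frac1M\int_0^T\nu^\top\psi\,dt+\frac1\gamma\sum_i\int\psi_i\nu_i\,dz_i+O(b\sqrt{T\Theta}).
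\]
Regard $\psi_i\nu_i$ as a function of $\theta$ and integrate by parts:
\[
\sum_i\int\psi_i\nu_i\,dz_i=O(bR)-\sum_k\int\chi_k\nu_k\,d\theta_k,\qquad
\chi_k=\frac1{\nu_k}\sum_iz_i\frac{\partial(\psi_i\nu_i)}{\partial\theta_k}.
\]
The gradient $s$ of $S_{\mathcal B}$ satisfies $\partial s_i/\partial\theta_k=s_k(\delta_{ik}-s_i)/\gamma$. Hence $\sum_i|\partial\nu_i/\partial\theta_k|\le2\nu_k/\gamma$, and $\chi$ is a function of $u$ of size $O(bR/\gamma)$. By \eqref{eq.tur}, the integrated-by-parts expression is $O(bR\sqrt{T\Theta})$. This proves \eqref{eq.avg}.

\emph{Frequencies.} Let $N_i$ count the transitions out of $i$, let $n=\sum_iN_i$, and let $\bar\nu$ be the time average of $\nu$. Applying \eqref{eq.avg} to all sign vectors gives $\|N-K\bar\nu\|_1=O(K\omega/R)$. Hence $n=K(1+O(\omega/R))$. Since $\bar\nu$ is within $2\kappa$ of $\mathcal C$, the assertions on $n$ and $\pi(\hat f)$ follow.

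\emph{Entropy.} The height $u_{\sigma(t)}(t)$ of the occupied node starts at zero, stays nonnegative, and grows at speed $\gamma$ between transitions. Thus $\sum_{i\to j}(u_j-u_i)\ge-\gamma T=-\gamma MK$. Combining this with \eqref{eq.basic}, \eqref{eq.sandwich} and \eqref{eq.avg} for $\psi=\theta$, we get
\begin{equation}\label{eq.lik}
-\sum_{i\to j}\log p_{ij}\ge K\big(H^*-\gamma(M+\log M)-O(\omega)\big).
\end{equation}
For a fixed stochastic matrix $Q$ supported on the graph, the likelihood ratio $\prod_{i\to j}Q_{ij}/p_{ij}$ has expectation at most one. There are at most $(T+1)^{M^2}$ empirical transition matrices with $n\le T$, where unvisited rows are filled in a fixed way. By a union bound, all their likelihood ratios are at most $e^{O(M\Theta)}$, except with probability $e^{-2\Theta}$. Taking the empirical matrix of the path itself gives
\[
nH(\hat f)\ge-\sum_{i\to j}\log p_{ij}-O(M\Theta).
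\]
Here $M\Theta=O(K\omega^2)$. Moreover $|n-K|H(\hat f)=O(K\omega)$, because $H(\hat f)\le\log M\le R$. The entropy bound now follows from \eqref{eq.lik}.
\end{proof}

\begin{corollary}\label{cor.poly}
Let the data be weakly consistent and let $0<\varepsilon\le1$. Run Algorithm \ref{algo} from $u(0)=0$ with $\kappa=\varepsilon/4$ and $\gamma=\varepsilon/(4M)$. For a suitable $T$, with probability at least $1-\delta$, it makes
\[
O\Big(M^4d_\Gamma^4\,\varepsilon^{-9}\log^5\frac{M}{\varepsilon\delta}\Big)
\]
transitions by time $T$, and their empirical flow satisfies $\sum_{\mathcal A}|\pi_i(\hat f)-a_i|\le\varepsilon$ and $H(\hat f)\ge H^*-\varepsilon$.
\end{corollary}

\begin{proof}
Take $\Lambda=4d_\Gamma/\varepsilon$ from Proposition \ref{pro.Lambda}(a). Then $\omega=O(d_\Gamma^2M^{5/2}\varepsilon^{-7/2}T^{-1/2}\log^{5/2}(T/\delta))$, and it suffices to choose $T$ so that $c\omega\le\varepsilon/2$.
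\end{proof}

\subsection{Fixed stationary distribution and the classical walks}

For fully prescribed data, the convergence of the visit frequencies extends to weakly consistent data and to discrete time. Let $N_j(k)$ be the number of visits to $j$ in the first $k$ steps. We consider three walks:
\begin{itemize}
\item[(W1)] Algorithm \ref{algo} with $\kappa=0$ and $u(0)=0$;
\item[(W2)] the discrete-time walk with Luce scores $x_j=\exp(-\gamma N_j/a_j)$;
\item[(W3)] the walk that moves to an out-neighbor minimizing $N_j/a_j$, with arbitrary tie-breaking.
\end{itemize}
For uniform data, (W2) is the walk of \cite{APP} and (W3) is node counting \cite{Koenig}.

\begin{theorem}\label{th.lln}
Let $\mathcal U=\emptyset$ and $\gamma>0$. For each of the three walks, $N(k)/k\to a$ almost surely if and only if the data are weakly consistent. In particular, for uniform data the limiting frequencies are uniform if and only if the nodes can be covered by disjoint directed cycles.
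\end{theorem}

\begin{proof}
\emph{Necessity.} Every limit point of the empirical flow is balanced, and has row sums $a$ if $N(k)/k\to a$.

\emph{Sufficiency.} Almost surely, the node chosen at step $k$ minimizes $N_j/a_j$ among the out-neighbors up to $o(k)$. For (W3) this is immediate. For (W2), an excess above $\sqrt k$ has conditional probability at most $Me^{-\gamma\sqrt k}$, which is summable. For (W1), the same bound applies to $\ell_j$, and $\ell_j=N_j/a_j+o(k)$ by the law of large numbers.

Fix such a path, and let $n_{ij}(k)$ be its transition counts. By the Arzel\`a--Ascoli theorem, every sequence $k\to\infty$ has a subsequence along which $n_{ij}(\lfloor kt\rfloor)/k$ converges uniformly on $[0,1]$. The limits $f_{ij}(t)$ are Lipschitz and nondecreasing. They have total mass $t$, and equal row and column sums, which we write as $a_ih_i(t)$. Let $m_i=\min\{h_j:\Gamma_{ij}=1\}$. Then $f_{ij}$ is constant near every time at which $h_j>m_i$. We must show that $h_i(t)=t$ for all $i$.

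If $f_{ij}(t)>0$, let $s\le t$ be the first time this value is reached. Then $h_j(s)=m_i(s)$, so $f_{ij}(t)\le a_jh_j(s)\le a_jm_i(t)$. Summing over $j$ gives $a_ih_i\le m_i$. By irreducibility, every $h_i(t)$ lies between two positive multiples of $t$. Hence
\[
V(t)=\sum_ia_ih_i\log(h_i/m_i)
\]
is locally Lipschitz for $t>0$ and tends to zero as $t\to0$. At almost every time,
\[
\dot V=\sum_{i,j}\dot f_{ij}\log\frac{h_i}{m_i}+1-\sum_ia_ih_i\frac{\dot m_i}{m_i}.
\]
If $\dot f_{ij}>0$, the nonnegative function $h_j-m_i$ vanishes at that time, and so does its derivative. The first sum is therefore $\sum\dot f_{ij}\log(h_i/h_j)$, which is zero because $\dot f$ is balanced. Put $g_i=\dot h_i/h_i$, which is positive at both ends of every edge with $\dot f_{ij}>0$. Summing over those edges,
\[
\sum_ia_ih_i\frac{\dot m_i}{m_i}\ge\sum\dot f_{ij}\frac{g_j}{g_i}\ge\sum\dot f_{ij}\Big(1+\log\frac{g_j}{g_i}\Big)=1 .
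\]
Thus $\dot V\le0$, and so $V\le0$.

On the other hand, a balanced flow $f^\circ$ with row sums $a$ gives
\[
V=\sum_{i,j}f^\circ_{ij}\Big(h_i\log\frac{h_i}{h_j}-h_i+h_j\Big)+\sum_{i,j}f^\circ_{ij}\,h_i\log\frac{h_j}{m_i}.
\]
Every summand is nonnegative, so all of them vanish. Each row of $f^\circ$ is nonzero, hence $h_i=m_i$ for all $i$. This means $h_i\le h_j$ along every edge. By irreducibility the $h_i$ are equal, and $\sum_ia_ih_i=t$ gives $h_i=t$.

For uniform data, weak consistency means that the graph supports a doubly stochastic matrix. By Birkhoff's theorem on such matrices, this is equivalent to supporting a permutation matrix.
\end{proof}

\section{Particular graph topologies}

\subsection{Complete graph without self-loops}

Let $M\ge3$, let the data be fully prescribed, and let $\kappa=0$. Normalize the scores to have sum one, so that $y_i=1-x_i$. On the simplex, the invariant density is
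\[
\prod_ix_i^{a_i/\gamma-1}(1-x_i)^{-a_i/\gamma}.
\]
The data are consistent exactly when all $a_i<1/2$ \cite[Section 5.1]{BCD}. By Theorem \ref{th.stat}, this is also the exact condition for the normalized scores to have a stationary law.

\subsection{String with one self-loop}

Let the data be fully prescribed and consistent, with associated balanced flow $f$, and let $\kappa=0$. The graph has $2M-1$ edges, so the rows of $P$ contain $M-1$ free log-odds in total. Since the scores are unique, these are linear coordinates on $\R^M/\mathcal N$. By \eqref{eq.dual}, the invariant density in these coordinates is $\prod p_{ij}^{f_{ij}/\gamma}$. In the stationary regime, the rows of $P$ are therefore independent, and row $i$ is Dirichlet with parameters $(f_{ij}/\gamma)_j$.

\begin{example}
Take the five-node string of \cite[Section 5.2]{BCD}, with a loop at node $2$ and $a=[0.1\ \ 0.4\ \ 0.2\ \ 0.2\ \ 0.1]^\top$. Then $f_{22}=0.2$, and every other edge carries $0.1$. For $\gamma=0.1$, the second row of $P$ is Dirichlet$(1,2,1)$, while $p_{34}$ and $p_{45}$ are uniform on $(0,1)$.
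\end{example}

\subsection{Two cliques joined by a string}

Consider an undirected string with nodes $-L-1,\dots,L+1$, and extend each endpoint to a clique of four nodes. The Perron eigenvalue $\lambda$ is at least $3$, and the Perron vector $w$ is symmetric. From $w_1=\lambda w_0/2$ and $w_{k+1}=\lambda w_k-w_{k-1}$, we get $w_1\ge\frac32w_0$ and $w_{k+1}\ge2w_k$ for $1\le k\le L$. The other clique nodes have entries $w_{L+1}/(\lambda-2)\le w_{L+1}$. The free maxentropic chain has $\pi_i^*\propto w_i^2$ \cite{Parry}, so
\[
\pi^*_{\pm(L+1)}\ge1/10,\qquad \pi^*_0\le4^{-L}\pi^*_{L+1}.
\]
Assign these two probabilities to the endpoints. The same chain is maxentropic for the resulting partial data. Started at one endpoint, it reaches node $0$ within $n$ steps with probability at most $n\pi_0^*/\pi^*_{L+1}\le n4^{-L}$. It therefore misses an assigned probability of at least $1/10$ for an exponentially long time. By Corollary \ref{cor.poly}, the self-avoiding walker reaches any fixed accuracy, in both frequencies and entropy, after polynomially many steps.

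\section{Concluding remarks}

The function $\sum_i\pi_i\log(y_i/x_i)$ has two roles. At the optimal scores it is the maximum entropy rate, and at all scores it is the energy of a self-avoiding walk. The second role gives the invariant measure, the entropy bound and the finite-time estimates.

The explicit measure uses continuous time. For the discrete-time walks (W2) and (W3), we have proved convergence of the visit frequencies, but no rate and no entropy bound. Theorem \ref{th.finite} concerns occupation times and empirical flows, and does not bound the time that the scores need to approach their stationary law. We have not tried to optimize the exponents in Corollary \ref{cor.poly}.

\end{document}
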